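# Sharp Thresholds for Misspecification in Inverse Reinforcement Learning With Restricted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) recovers a reward function from a policy by inverting a model of how the demonstrator plans. Skalse and Abate showed that any error in the transition function or discount factor of this model can cause a large error in the learnt reward. Their result concerns the worst case over *all* reward functions, and they left open what happens when the reward lies in a known class or is drawn from a prior. In this paper, we address both questions. We give a necessary and sufficient condition for a linear reward class to be robust to a misspecified transition function. There is no intermediate case: at misspecification level $\delta$, either the error is $O(\delta)$, or no algorithm has a smaller worst-case error than one which ignores the data. The same dichotomy holds for the discount factor, outside finitely many values. For linear classes of state-action rewards, we determine the minimax error up to an absolute constant, and show that the failure persists when the demonstrator is observed in every environment. For random features and a fixed discount factor, robustness is lost at $\Theta(|\mathcal A|\delta^{-2}\log(|\mathcal S||\mathcal A|))$ features, exponentially fewer than identifiability permits. Finally, we show that under a prior the probability of failure has exact order $\delta^{|\mathcal S|(|\mathcal A|-1)}$.

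## 1 Introduction

We begin by describing the problem, and then relate it to earlier work and list our results.

### 1.1 Background and Context

An IRL algorithm tries to work out what an agent wants from what that agent does (Ng and Russell, 2000). It relies on a *behavioural model*, which predicts the policy that each reward function would produce. This model includes the transition function $\tau$ and the discount factor $\gamma$ with which the agent plans. Neither is known exactly for a human demonstrator, so we need to know how errors in them affect the learnt reward.

Skalse and Abate (2024a, Section 7.3; 2024b) give a negative answer. They measure error with the standard STARC metric, which takes values in $[0,1]$ and bounds normalised worst-case regret from both sides. They prove that a model which is invariant to $S'$-redistribution is not $\epsilon$-robust to any change of $\tau$, for any $\epsilon<1/2$. They prove the same for changes of $\gamma$, if the model is invariant to potential shaping and the actions affect the transitions.

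These theorems allow the true reward to be any function of a transition. Practical algorithms instead use a restricted class, such as the span of a few features, and the rewards that cause the failure may lie outside that class or be very improbable. Indeed, Skalse and Abate note that their argument for $\tau$ stops applying once rewards depend only on the state and the action. They propose restricted classes and priors as directions for further work (2024a, Section 8.2 and Appendices A.5–A.6). Our aim is to determine how much prior knowledge makes IRL robust.

### 1.2 Related Work

The closest work is that of Skalse and Abate (2024a), and we use the STARC metrics of Skalse et al. (2024). We borrow two devices from the former: rewards that are trivial in one environment but not in another, and pairs of the form $W\pm R$ with $W$ trivial. That a reward can be confused with its negation when the planner is unknown goes back to Armstrong and Mindermann (2018).

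When the model is correct, ambiguity can be removed by restricting the reward or by observing several environments (Magnac and Thesmar, 2002; Amin and Singh, 2016; Cao et al., 2021; Rolland et al., 2022; Schlaginhaufen and Kamgarpour, 2023). The conditions for this are typically rank conditions. We show that identification from several environments does not give robustness, and that a class which passes the rank test may tolerate only very little misspecification.

There are also positive results under misspecification. Viano et al. (2021) bound the loss in return caused by mismatched dynamics, and Hong et al. (2023) bound parameter error under a log-concavity assumption. Schlaginhaufen and Kamgarpour (2024) show that rank conditions do not ensure transfer from approximate data, and give sufficient conditions in terms of principal angles. Villin et al. (2026) obtain transfer guarantees for bounded linear rewards, with an additive term for misspecified experts. These guarantees are in absolute units, whereas STARC error is relative to how strongly the true reward separates policies. They therefore do not decide when the theorems of Skalse and Abate continue to hold.

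Several of our tools are familiar from elsewhere. Our behavioural models are instances of the generalised MDPs of Littman and Szepesvári (1996). Exchanging a transition error for a value-dependent reward error underlies the simulation lemma (Kearns and Singh, 2002) and the work of Derman et al. (2021). Bounding minimax error by a modulus of continuity follows Donoho and Liu (1991), and relating condition numbers to ill-posed instances and to volumes of tubes follows Demmel (1988). Nearly orthogonal features are used to amplify misspecification in forward reinforcement learning by Du et al. (2020) and Lattimore et al. (2020).

### 1.3 Contributions and Structure of This Article

Sections 2 and 3 set up the problem. In Section 4, we determine which linear reward classes are robust to misspecification of $\tau$ or $\gamma$, allowing arbitrary learning algorithms. We also treat data from any number of environments.

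In Section 5, we determine how much misspecification a class can tolerate. We introduce a condition number $\kappa$, and show that the minimax error is $\min\{1,\delta\kappa\}$ up to absolute constants. We then show that logarithmically many random features already produce the failure that Skalse and Abate obtain from the full reward space, and that this number is optimal.

In Section 6, we strengthen both of their theorems under their original hypotheses. We replace the existence of a bad reward with a lower bound on its probability, and match this bound from above. All proofs are in Appendix A.

## 2 Technical Background

Here we fix our notation, and recall what we need about the comparison of reward functions.

### 2.1 Environments and Rewards

The state set $\mathcal S$ and action set $\mathcal A$ are finite, and each has at least two elements. Let $N=|\mathcal S||\mathcal A|$ and $n=N-|\mathcal S|$. An *environment* is a pair $\theta=(\tau,\gamma)$, where $\tau:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ and $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$. We assume that all states are reachable in the environment where rewards are evaluated. We call $\tau$ *non-trivial* if $\tau(s,a)\neq\tau(s,a')$ for some $s,a,a'$.

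Let $\mathcal R=\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ be the space of rewards. Let $\mathcal R_{SA}\cong\mathbb R^N$ be the subspace of *state-action rewards*, which ignore the next state. For $R\in\mathcal R$ and $\Phi:\mathcal S\to\mathbb R$, we define three elements of $\mathcal R_{SA}$:
$$
\bar R_\tau(s,a)=\mathbb E_{S'\sim\tau(s,a)}R(s,a,S'),\qquad P_\tau\Phi(s,a)=\mathbb E_{S'\sim\tau(s,a)}\Phi(S'),
$$
$$
D_\theta\Phi(s,a)=\Phi(s)-\gamma P_\tau\Phi(s,a).
$$
The map $D_\theta$ is injective, and sends the constants onto the constants. The *trivial* rewards form the subspace
$$
T_\theta=\{R\in\mathcal R:\bar R_\tau\in\operatorname{Im}D_\theta\},
$$
which has codimension $n$. Two rewards order the policies of $\theta$ in the same way if and only if $R_2-cR_1\in T_\theta$ for some $c>0$ (Skalse and Abate, 2024a, Section 4.1).

Let $\mathcal P_\gamma$ be the space of rewards of the form $\Phi(s)-\gamma\Phi(s')$. It lies in $T_{(\tau,\gamma)}$ for every $\tau$. Adding an element of $\mathcal P_\gamma$ is called *potential shaping* (Ng et al., 1999), and adding a reward $W$ with $\bar W_\tau=0$ is called *$S'$-redistribution*.

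### 2.2 STARC Metrics

Let $p$ be a seminorm on $\mathcal R$ with kernel $T_\theta$, and interpret $R/p(R)$ as $0$ when $R$ is trivial. Then
$$
d(R_1,R_2)=\tfrac12\,p\!\left(\frac{R_1}{p(R_1)}-\frac{R_2}{p(R_2)}\right)
$$
is a STARC metric. The *standard* one takes $p$ to be the Euclidean distance to $T_\theta$. Writing $\operatorname{sp}(x)=\max x-\min x$, the *span metric* takes $p$ to be
$$
\|R\|_\theta=\min_\Phi\operatorname{sp}(\bar R_\tau-D_\theta\Phi).
$$
Our results hold for every $p$ unless we specify the span metric. If $R$ is non-trivial, then $d(R,-R)=1$ and $d(R,0)=1/2$, and the triangle inequality gives
$$
d(R,R')\le p(R-R')/p(R).\tag{1}
$$

## 3 New Definitions and Formalisms

We next introduce a family of behavioural models that includes the standard ones, and a measure of robustness that does not depend on a choice of algorithm.

**Definition 1.** A *Bellman model* consists of two maps.

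1. A non-decreasing map $m:\mathbb R^{\mathcal A}\to\mathbb R$, with $m(0)=0$, with $m(q+c)=m(q)+c$ for constants $c$, and with $b=\sup_q|m(q)-\max q|$ finite.
2. A map $\sigma:\mathbb R^{\mathcal A}\to\Delta(\mathcal A)$, with $\sigma(q+c)=\sigma(q)$ for constants $c$.

The value function $V_\theta(R)$ is the solution $V$ of
$$
V(s)=m(Q(s,\cdot)),\qquad Q=\bar R_\tau+\gamma P_\tau V,\tag{2}
$$
and the policy is $f_\theta(R)(s)=\sigma(Q(s,\cdot))$. The model is *invertible* if $\sigma(q)=\sigma(q')$ implies that $q-q'$ is constant.

Boltzmann-rationality has $m=\max$ and a softmax $\sigma$. The maximal causal entropy model has $m(q)=\alpha\log\big(|\mathcal A|^{-1}\sum_a e^{q_a/\alpha}\big)$ and a softmax $\sigma$. Both are invertible. The optimality model with uniform tie-breaking is a Bellman model that is not invertible. We fix a Bellman model from now on. None of our lower bounds requires invertibility.

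We let $\theta$ denote the environment that the learner assumes, and in which the learnt reward is evaluated. The demonstrator plans with a nearby environment $\theta'$.

**Definition 2.** Let $\rho(\theta,\theta')=\max_{s,a}\|\gamma'\tau'(s,a)-\gamma\tau(s,a)\|_1$, and let $B_\delta=\{\theta':\rho(\theta,\theta')\le\delta\}$. Let $B^\tau_\delta$ be the subset of $B_\delta$ where $\gamma'=\gamma$, and $B^\gamma_\delta$ the subset where $\tau'=\tau$.

The superscript thus names the parameter that may be wrong. On $B^\gamma_\delta$, we simply have $\rho=|\gamma'-\gamma|$.

**Definition 3.** For a class $\mathcal C\subseteq\mathcal R$ and a set $B$ of environments, the *minimax error* is
$$
\mathcal E(\mathcal C,B)=\inf_{\mathcal L}\ \sup_{R\in\mathcal C,\ \theta'\in B}d\big(\mathcal L(f_{\theta'}(R)),R\big),
$$
where $\mathcal L$ ranges over all functions from policies to $\mathcal R$. A *reversal* for $(\mathcal C,B)$ consists of $R_1,R_2\in\mathcal C\setminus T_\theta$ and $\theta_1,\theta_2\in B$ such that $f_{\theta_1}(R_1)=f_{\theta_2}(R_2)$, and $R_2+cR_1\in T_\theta$ for some $c>0$.

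In a reversal, two agents with opposite preferences behave identically. Since $d(R_1,R_2)=1$, every learner errs by at least $1/2$ on one of them. The learner that always outputs $0$ never errs by more than $1/2$. A reversal therefore gives $\mathcal E=1/2$, and the data are then of no use in the worst case.

Let us relate this to the definition of Skalse and Abate. Call $\hat R$ a *fitted reward* for a policy $\pi$ if $f_\theta(\hat R)=\pi$. Their notion of $\epsilon$-robustness requires that a fitted reward exists in the class, and that every such reward is within $\epsilon$ of the true one, with or without misspecification. If this holds for all $\theta'\in B$, then $\mathcal E(\mathcal C,B)\le\epsilon$. Our lower bounds thus rule out their form of robustness, and they also cover learners that anticipate the misspecification. Conversely, the upper bounds in Theorems 4, 5, 9 and 12 hold for every fitted reward.

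## 4 Which Reward Classes Are Robust

In this section, we give necessary and sufficient conditions for robustness. Throughout, $L$ is a linear subspace of $\mathcal R$ that is not contained in $T_\theta$. Constants in $O(\delta)$ may depend on everything except $\delta$.

### 4.1 Misspecified Parameters

**Theorem 4.** *For every environment $\theta$:*

1. *If $L\cap T_\theta\subseteq\mathcal P_\gamma$ and the model is invertible, then $\mathcal E(L,B^\tau_\delta)=O(\delta)$.*
2. *If $L\cap T_\theta\not\subseteq\mathcal P_\gamma$, then $(L,B^\tau_\delta)$ has a reversal for every $\delta>0$, and so $\mathcal E(L,B^\tau_\delta)=1/2$.*

In other words, a single trivial reward that is not a shaping term destroys the robustness of the whole class. Such a reward does not affect the agent's preferences, but it makes the agent's choices sensitive to small changes in the transition probabilities.

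The only state-action rewards in $\mathcal P_\gamma$ are the constants. A class $L\subseteq\mathcal R_{SA}$ thus meets the condition exactly when all of its trivial members are constant, which is impossible if $\dim L>n+1$. In particular, restricting $\mathcal R$ to $\mathcal R_{SA}$ does not restore robustness in any environment. Rewards that depend only on the state can also fail. In a deterministic gridworld on a torus of even side length, each move changes the chessboard colour, so that colouring is a non-constant trivial reward.

For the discount factor, let $T^*_\tau=\bigcap_{\gamma'\in(0,1)}T_{(\tau,\gamma')}$. We call $\gamma$ *regular* if it minimises $\dim(L\cap T_{(\tau,\gamma)})$ over $(0,1)$.

**Theorem 5.** *For each $L$ and $\tau$, all but at most $|\mathcal S|$ discount factors are regular. Moreover:*

1. *If $L\cap T_\theta\subseteq T^*_\tau$ and the model is invertible, then $\mathcal E(L,B^\gamma_\delta)=O(\delta)$.*
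2. *If $L\cap T_\theta\not\subseteq T^*_\tau$ and $\gamma$ is regular, then $(L,B^\gamma_\delta)$ has a reversal for every $\delta>0$.*

Every $\gamma$ is regular for $\mathcal R$ and for $\mathcal R_{SA}$. The two theorems express one principle: a class is robust when its trivial members stay trivial under the misspecification.

### 4.2 Data From Many Environments

The usual remedy for ambiguity is to observe the demonstrator under several transition functions. Let $\theta_i=(\tau_i,\gamma)$, $i\in I$, be any non-empty family of environments, possibly infinite. The learner now sees all of the policies $f_{\theta_i'}(R)$, where each $\theta'_i=(\tau'_i,\gamma)$ satisfies $\rho(\theta_i,\theta_i')\le\delta$. Error is still measured in $\theta$, and Definition 3 applies with this tuple of policies as the data.

**Theorem 6.** *Let $L\subseteq\mathcal R_{SA}$.*

1. *If $L\cap T_\theta$ and $L\cap\bigcap_iT_{\theta_i}$ contain only constants, and the model is invertible, then the minimax error is $O(\delta)$.*
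2. *If either space contains a non-constant reward, then there is a reversal for every $\delta>0$.*

The condition on $\bigcap_iT_{\theta_i}$ says that the data identify the reward up to a constant, and it becomes easier to meet as environments are added. The condition on $T_\theta$ does not. Hence a state-action class that fails in Theorem 4 still fails when the learner observes the demonstrator under *every* transition function, even though these data determine the reward up to a constant when $\delta=0$. The rewards in the proof can be scaled down freely, so bounding the reward does not help either.

## 5 How Much Misspecification Is Tolerated

The constants hidden in Section 4 can be very large. We now determine them for state-action rewards.

### 5.1 The Condition Number

Write $v(R)=\operatorname{sp}(V_\theta(R))$. For $0<\delta<1-\gamma$, let $\delta_-=\delta/(1+\delta H)$ and $\delta_+=\delta/(1-\delta H)$.

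**Proposition 7.** *Let $R\in\mathcal R_{SA}$ and $\hat R\in\mathcal R$.*

1. *If $\|\hat R-R\|_\theta\le\delta_-v(R)$, then $f_\theta(\hat R)=f_{\theta'}(R)$ for some $\theta'\in B_\delta$.*
2. *If the model is invertible and $f_\theta(\hat R)=f_{\theta'}(R)$ for some $\theta'\in B_\delta$, then $\|\hat R-R\|_\theta\le\delta_+v(R)$.*

The rewards that may be learnt in place of $R$ thus form, to first order, a ball of radius $\delta v(R)$. This motivates the following definition.

**Definition 8.** The *condition number* of $\mathcal C\subseteq\mathcal R_{SA}$ is
$$
\kappa(\mathcal C)=\sup_{R\in\mathcal C}\frac{v(R)}{\|R\|_\theta},
$$
where $0/0=0$, and $x/0=\infty$ for $x>0$.

The numerator measures how much it matters which state the agent is in. The denominator measures how much it matters what the agent does.

**Theorem 9.** *Let the model be invertible, and let $L\subseteq\mathcal R_{SA}$ be a linear class with $\dim L-\dim(L\cap T_\theta)\ge2$. Let $\kappa=\kappa(L)$ and $0<\delta\le\min\{\gamma,(1-\gamma)/3\}$. Then, in the span metric,*
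$$
\tfrac1{32}\min\{1,\delta\kappa\}\ \le\ \mathcal E(L,B^\tau_\delta)\ \le\ \mathcal E(L,B_\delta)\ \le\ \tfrac32\min\{1,\delta\kappa\}.
$$

The constants do not depend on the environment, the class or the behavioural model. The failure in Theorem 4 is the case $\kappa=\infty$. Since the upper bound holds for any fitted reward, no algorithm improves on ordinary IRL by more than a constant factor in this metric. Proposition 7 also applies to classes that are not linear.

**Corollary 10.** *Let the model be invertible, and let $\mathcal C\subseteq\mathcal R_{SA}$ be any non-empty class.*

1. *For $0<\delta<1-\gamma$, we have $\frac12\omega(\delta_-)\le\mathcal E(\mathcal C,B_\delta)\le\omega(\delta_+)$, where*
$$
\omega(t)=\sup\{d(R_1,R_2):R_1,R_2\in\mathcal C,\ \|R_1-R_2\|_\theta\le t(v(R_1)+v(R_2))\}.
$$
2. *Suppose $\mathcal C$ is closed under multiplication by real scalars, and $2H<\kappa(\mathcal C)<\infty$. Let $\delta^*$ be the infimum of all $\delta$ for which $(\mathcal C,B_\delta)$ has a reversal. Then $|1/\delta^*-\kappa(\mathcal C)|\le H$.*

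We can also say which classes are well conditioned in all environments. Say that $R$ *ranks two states* if $\min_aR(s,a)>\max_aR(s',a)$ for some $s,s'$.

**Proposition 11.** *If no reward in $\mathcal C\subseteq\mathcal R_{SA}$ ranks two states, then $\kappa(\mathcal C)\le2H$ in every environment. Otherwise, $\kappa(\mathcal C)=\infty$ in some environment.*

For example, the first case applies when one action is known to give zero reward in all states, which is a common normalisation in econometrics (Magnac and Thesmar, 2002).

### 5.2 Random Features

It remains to ask whether a typical class of low dimension is well conditioned. Let $G$ be an $N\times k$ matrix of independent standard Gaussians, and let $L_G=\{Gx:x\in\mathbb R^k\}\subseteq\mathcal R_{SA}$. If $k\le n$, then almost surely $L_G\cap T_\theta=\{0\}$. Under an invertible model, the reward is then exactly identifiable, and the first case of Theorem 4 applies. For a fixed $\delta$, however, far fewer features can be afforded.

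**Theorem 12.** *Let $\theta$ be any environment, let $0<\delta\le\min\{\gamma,(1-\gamma)/3\}$, and let $1\le k\le n$.*

1. *With probability at least $1-3N\exp\!\big(-k\delta^2/(128|\mathcal A|)\big)$, there are $\theta'\in B^\tau_\delta$ and $R\in L_G$ with $R\in T_{\theta'}\setminus T_\theta$. In that case $R$ and $-R$ give a reversal, and $\mathcal E(L_G,B^\tau_\delta)=1/2$.*
2. *Suppose that the model is invertible, that $\ln N\le k\le\sqrt N$, and that $N$ exceeds a constant which depends only on $\gamma$. Then, with probability at least $1-3/N$, we have in the span metric*
$$
\mathcal E(L_G,B_\delta)\le3\delta H+26H^2\sqrt{\frac{k\delta^2}{|\mathcal A|\ln N}}.
$$

Fix $\gamma$, $|\mathcal A|$ and a small $\delta$, and let the number of states grow. The critical number of features is then of order $|\mathcal A|\delta^{-2}\ln N$ for every transition function, with constants that depend only on $\gamma$. Note that the reversal in part 1 uses a single environment $\theta'$. It therefore affects every model that is invariant to potential shaping and $S'$-redistribution, even if the learner is told $\theta'$.

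The discount factor behaves differently. Under an invertible model, two rewards that give the same policy at any two discounts differ by a function of the form $\Phi_1(s)+P_\tau\Phi_2(s,a)$ (Lemma 14). These functions form a space of dimension at most $2|\mathcal S|-1$. If $k\le N-2|\mathcal S|+1$, then $L_G$ almost surely meets this space only at $0$, and so $\mathcal E(L_G,B^\gamma_\delta)=0$ for all $\delta$. This is the mechanism by which exclusion restrictions identify discount factors (Abbring and Daljord, 2020).

## 6 Misspecification With a Prior

We now return to the setting of Skalse and Abate, with the full space $\mathcal R$ and one fixed misspecified environment. Let $R$ be drawn from a distribution $\mu$ on $\mathcal R$. We assume that $\mu$ has bounded support and a bounded density, and that this density is bounded away from zero near the origin.

**Theorem 13.** *Fix $\theta$, $\mu$, $p$ and $\epsilon\in(0,1/2)$. There are constants $c,C>0$ with the following property. Let $\theta'\ne\theta$ differ from $\theta$ either only in the transition function, or only in the discount factor. In the latter case, assume that $\tau$ is non-trivial. Let $\delta=\rho(\theta,\theta')$.*

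1. *Let $g$ be any function on $\mathcal R$ that is invariant to $S'$-redistribution with $\tau'$ (in the former case) or to potential shaping with $\gamma'$ (in the latter). Then every learner $\mathcal L$ satisfies*
$$
\mathbb P\big(d(\mathcal L(g(R)),R)>\epsilon\big)\ge c\,\delta^n.
$$
2. *For an invertible Bellman model, the probability that some fitted reward for $f_{\theta'}(R)$ has error greater than $\epsilon$ is at most $C\delta^n$.*

Probabilities of non-measurable events are understood as outer probabilities.

Part 1 implies both of the theorems recalled in Section 1.1. If the assumed and true parameters differ, then at least one of them differs from the parameter used for evaluation. An $\epsilon$-robust model would give a learner that never fails on data from either, which part 1 excludes. Part 2 shows that the exponent $n=|\mathcal S|(|\mathcal A|-1)$ is exact.

## 7 Discussion

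We close with the implications of these results and the questions that they leave open.

### 7.1 Impact and Significance

The sensitivity of IRL to misspecified dynamics does not come from an overly large reward space. It occurs for state-action rewards in every environment, it survives data from arbitrarily many environments, and it appears with logarithmically many random features. What determines robustness is the condition number of the class, which neither its dimension nor a rank test reveals. At the same time, Theorem 13 shows that in a fixed environment the failure becomes rare very quickly as $\delta\to0$, provided that the prior is spread out.

### 7.2 Limitations and Further Work

Theorem 5 can leave up to $|\mathcal S|$ discount factors undecided. The two halves of Theorem 12 match only up to factors that depend on the horizon. The absolute constants in Section 5 are for the span metric, and passing to another STARC metric costs factors that depend on the environment, although the statements about reversals are unaffected. The lower bounds in Sections 4 and 5 take the worst misspecification of a given size, separately for each observed environment, so errors with a known structure may be easier to handle. Finally, we have assumed finite environments and exactly observed policies.

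## Appendix A: Proofs

We first establish some supporting results, and then follow the order of the main text.

### A.1 Properties of Bellman Models

If $s^+$ maximises $\Phi$ and $s^-$ minimises it, then $D_\theta\Phi(s^+,a)\ge(1-\gamma)\max\Phi$ and $D_\theta\Phi(s^-,a')\le(1-\gamma)\min\Phi$. Hence, for all $a,a'$,
$$
D_\theta\Phi(s^+,a)-D_\theta\Phi(s^-,a')\ge(1-\gamma)\operatorname{sp}(\Phi).\tag{3}
$$
Call $A\in\mathcal R_{SA}$ *normalised* if $m(A(s,\cdot))=0$ for all $s$. Let $A_\theta(R)=\bar R_\tau-D_\theta V_\theta(R)$, and call $(A_\theta(R),V_\theta(R))$ the *pair* of $R$ in $\theta$. We write $e_{s,a}\in\mathcal R_{SA}$ for the indicator of $(s,a)$.

**Lemma 14.** *Equation (2) has a unique solution, and the following hold in every environment.*

1. *The pair of $R$ is the only $(A,V)$ such that $A$ is normalised and $\bar R_\tau=A+D_\theta V$. Moreover, $f_\theta(R)(s)=\sigma(A(s,\cdot))$.*
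2. *If $\bar W_\tau=D_\theta\Phi$, then $R+W$ has the pair $(A_\theta(R),V_\theta(R)+\Phi)$.*
3. *We have $\|V_\theta(R)\|_\infty\le H\|R\|_\infty$ and $\operatorname{sp}(V_\theta(R+Y)-V_\theta(R))\le H\operatorname{sp}(\bar Y_\tau)$.*
4. *For all $s,s'$, we have $2\operatorname{sp}(V_\theta(R))\ge m(\bar R_\tau(s,\cdot))-m(\bar R_\tau(s',\cdot))$.*
5. *If the model is invertible, then the policy $f_{\theta'}(R)$ alone determines $A_{\theta'}(R)$, and its fitted rewards are exactly $A_{\theta'}(R)+T_\theta$.*

*Proof.* Since $m$ is monotone and commutes with adding constants, it is 1-Lipschitz in the supremum norm. The operator in (2) is therefore a monotone $\gamma$-contraction. A function $V$ solves (2) exactly when $Q-V=\bar R_\tau-D_\theta V$ is normalised. This gives part 1, and part 2 follows.

If $y_0\le\bar Y_\tau\le y_1$ for constants $y_0,y_1$, then monotonicity gives $Hy_0\le V_\theta(R+Y)-V_\theta(R)\le Hy_1$. Together with $V_\theta(0)=0$, this gives part 3. Monotonicity also places $V(s)-m(\bar R_\tau(s,\cdot))$ in $[\gamma\min V,\gamma\max V]$, which gives part 4.

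For part 5, the policy determines each row of $A=A_{\theta'}(R)$ up to a constant, and normalisation fixes that constant. Thus $\hat R$ is fitted exactly when $A_\theta(\hat R)=A$. By part 1, this means that $\hat R-A\in T_\theta$. ∎

**Lemma 15.** *Let the model be invertible. There is a constant $C$, depending only on $\theta$ and $p$, such that if $\delta\le(1-\gamma)/2$ and $\theta'\in B^\tau_\delta\cup B^\gamma_\delta$, then for all $R\in\mathcal R$, every fitted reward $\hat R$ for $f_{\theta'}(R)$ satisfies $p(\hat R-R)\le C\delta\|R\|_\infty$.*

*Proof.* Let $(A,V)$ be the pair of $R$ in $\theta'$. Then $\|V\|_\infty\le2H\|R\|_\infty$, and
$$
\bar R_\tau-A-D_\theta V=(\bar R_\tau-\bar R_{\tau'})+(\gamma P_\tau-\gamma'P_{\tau'})V.
$$
The right-hand side has supremum norm at most $(1/\gamma+2H)\delta\|R\|_\infty$. By Lemma 14(5), the left-hand side equals $R-\hat R$ modulo $T_\theta$. Finally, $p$ is bounded by a multiple of the supremum norm. ∎

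The next lemma converts changes of the environment into changes of the reward, and back.

**Lemma 16.** *Let $R,Z\in\mathcal R_{SA}$, $V:\mathcal S\to\mathbb R$ and $\delta>0$.*

1. *If $\theta'\in B_\delta$, then there is a $Y\in\mathcal R_{SA}$ with $\operatorname{sp}(Y)\le\delta\operatorname{sp}(V_{\theta'}(R))$ such that the pair of $R+Y$ in $\theta$ equals the pair of $R$ in $\theta'$.*
2. *If $\delta<1-\gamma$ and $\operatorname{sp}(Z)\le\delta\operatorname{sp}(V)$, then $D_\theta V+Z\in T_{\theta'}$ for some $\theta'\in B_\delta$.*
3. *Let $\delta\le\gamma$ and $\theta^-=(\tau,\gamma-\delta/2)$. If $\operatorname{sp}(Z)\le\frac\delta2\operatorname{sp}(V)$, then $D_{\theta^-}V+Z\in T_{\theta'}$ for some $\theta'\in B^\tau_\delta$.*

*Proof.* For part 1, let $(A',V')$ be the pair of $R$ in $\theta'$, and let $Y=(\gamma'P_{\tau'}-\gamma P_\tau)V'$. Then $R+Y=A'+D_\theta V'$. Subtracting the midpoint of its range from $V'$ changes $Y$ by a constant, and the result has supremum norm at most $\delta\operatorname{sp}(V')/2$. This gives the bound on $\operatorname{sp}(Y)$.

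Let $(\gamma_0,\eta)$ be $(\gamma,\delta)$ for part 2, and $(\gamma-\delta/2,\delta/2)$ for part 3. Since $\operatorname{sp}(Z)\le\eta\operatorname{sp}(V)$, there is a constant $c$ such that all values of $(c-Z)/\eta$ lie in $[\min V,\max V]$. There is therefore a transition function $\nu$ with $\eta P_\nu V=c-Z$. Define $\theta'$ by $\gamma'=\gamma_0+\eta$ and $\gamma'\tau'=\gamma_0\tau+\eta\nu$. Then
$$
D_{(\tau,\gamma_0)}V+Z=D_{\theta'}V+c\in T_{\theta'}.
$$
In part 2, we have $\gamma'\tau'-\gamma\tau=\delta\nu$. In part 3, we have $\gamma'=\gamma$ and $\gamma'\tau'-\gamma\tau=\frac\delta2(\nu-\tau)$. In both cases, $\rho(\theta,\theta')\le\delta$. ∎

**Proof of Proposition 7.** For part 1, choose $Y\in\mathcal R_{SA}$ with $\hat R-R-Y\in T_\theta$ and $\operatorname{sp}(Y)=\|\hat R-R\|_\theta$. Let $(A,V)$ be the pair of $R+Y$ in $\theta$, so that $A=A_\theta(\hat R)$. Since $1/\delta_-=1/\delta+H$, Lemma 14(3) gives
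$$
\operatorname{sp}(V)\ge v(R)-H\operatorname{sp}(Y)\ge\operatorname{sp}(Y)/\delta.
$$
By Lemma 16(2), $R-A=D_\theta V-Y$ lies in $T_{\theta'}$ for some $\theta'\in B_\delta$. Hence $A_{\theta'}(R)=A$, and the two policies agree.

For part 2, take $Y$ from Lemma 16(1). Then $\hat R-R-Y\in T_\theta$ by Lemma 14(5). Moreover, $\operatorname{sp}(Y)\le\delta v(R+Y)\le\delta v(R)+\delta H\operatorname{sp}(Y)$, and so $\operatorname{sp}(Y)\le\delta_+v(R)$. ∎

### A.2 Which Reward Classes Are Robust

**Proof of part 1 of Theorems 4 and 5.** Let $K=\mathcal P_\gamma$ for Theorem 4, and $K=T^*_\tau$ for Theorem 5. Then $K\subseteq T_{\theta'}$ for every permitted $\theta'$, including $\theta$. The seminorm $R\mapsto\min_{W\in K}\|R-W\|_\infty$ vanishes on $L\cap T_\theta$. As $L$ is finite-dimensional, this seminorm is at most $C'p$ on $L$, for some constant $C'$.

Given $R\in L$, let $W$ attain the minimum. Then $R$ and $R-W$ produce the same policy, so Lemma 15 gives $p(\hat R-R)\le CC'\delta\,p(R)$ for every fitted reward $\hat R$, once $\delta\le(1-\gamma)/2$. If $R$ is trivial, then so is $\hat R$, and the error is $0$. Otherwise, the error is at most $CC'\delta$ by (1). ∎

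**Proof of part 2 of Theorem 4.** Let $W\in(L\cap T_\theta)\setminus\mathcal P_\gamma$. Subtracting an element of $\mathcal P_\gamma$ from $W$ gives a reward $U\ne0$ with $\bar U_\tau=0$. Each row $U(s,a,\cdot)$ has mean zero, and is therefore either zero or non-constant. Let $\ell>0$ be the least span of a non-zero row. Negating $W$ if necessary, we may assume that $U(s_1,a_1,s_2)>0$ for some transition.

We first find a nearby environment in which every $Q$-value is sensitive to the transition probabilities. Mixing $\tau(s_1,a_1)$ slightly with the point mass at $s_2$ changes the expected reward of $U$ to $u\,e_{s_1,a_1}$, where $u>0$ is as small as we like. We then mix all rows with the uniform distribution, using a much smaller weight. This gives a transition function $\tau^\circ$ with positive entries such that
$$
\max_{s,a}\|\tau^\circ(s,a)-\tau(s,a)\|_1\le\delta/2,\qquad\|\bar U_{\tau^\circ}-u\,e_{s_1,a_1}\|_\infty\le u/4,\qquad3Hu\le\ell.
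$$
For $\lambda>0$, let $V_\lambda=V_{(\tau^\circ,\gamma)}(\lambda U)$. The span of $\bar U_{\tau^\circ}$ is at most $3u/2$, and its maximum at $s_1$ exceeds its maximum at any other state by at least $u/2$. Parts 3 and 4 of Lemma 14 thus give
$$
\lambda u/4-b\le\operatorname{sp}(V_\lambda)\le\lambda\ell/2.
$$
Let $h_{s,a}=\lambda U(s,a,\cdot)+\gamma V_\lambda$. Its span is at least $\lambda\ell/2$ for a non-zero row, and at least $\gamma(\lambda u/4-b)$ for a zero row. Let $\eta>0$ be at most $\delta/4$ and at most every entry of $\tau^\circ$. Fix $R\in L\setminus T_\theta$, and choose $\lambda$ so large that $\eta\operatorname{sp}(h_{s,a})\ge\|R\|_\infty$ for all $s,a$.

Now let $X\in\{R,-R\}$, and fix $(s,a)$. For $|t|\le\eta$, let $\tau_t$ be the distribution obtained from $\tau^\circ(s,a)$ by moving mass $t$ from a minimiser of $h_{s,a}$ to a maximiser. Then
$$
\langle\tau_t,h_{s,a}+X(s,a,\cdot)\rangle-\langle\tau^\circ(s,a),h_{s,a}\rangle=t\operatorname{sp}(h_{s,a})+\langle\tau_t,X(s,a,\cdot)\rangle.
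$$
This is non-positive at $t=-\eta$ and non-negative at $t=\eta$, so it vanishes for some $t$. Choosing such a $t$ for each $(s,a)$ defines an environment $\theta'\in B^\tau_\delta$. In $\theta'$, the function $V_\lambda$ solves (2) for $\lambda U+X$, with the same $Q$-function as for $\lambda U$ in $(\tau^\circ,\gamma)$.

Since $W-U\in\mathcal P_\gamma\subseteq T_{\theta'}$, we obtain $f_{\theta'}(\lambda W+X)=f_{(\tau^\circ,\gamma)}(\lambda U)$. The right-hand side does not depend on $X$. The rewards $\lambda W\pm R$ lie in $L\setminus T_\theta$, and their sum lies in $T_\theta$, so they give a reversal. ∎

**Proof of the rest of Theorem 5.** Consider the linear map $(R,\Phi)\mapsto\bar R_\tau-D_{(\tau,\gamma')}\Phi$ on $L\times\mathbb R^{\mathcal S}$. Its kernel is isomorphic to $L\cap T_{(\tau,\gamma')}$. Its matrix has $|\mathcal S|$ columns that are affine in $\gamma'$, and the other columns are constant. All minors thus have degree at most $|\mathcal S|$, so the rank is maximal for all but at most $|\mathcal S|$ values of $\gamma'$. This proves the first claim.

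Let $\gamma$ be regular, and let $W\in(L\cap T_\theta)\setminus T^*_\tau$. We have $W\in T_{(\tau,\gamma')}$ exactly when all minors of order $|\mathcal S|+1$ of $[D_{(\tau,\gamma')}\mid\bar W_\tau]$ vanish. These are polynomials in $\gamma'$, and not all are zero, so this happens for only finitely many $\gamma'$. We can thus choose $\theta'\in B^\gamma_\delta$ with a regular discount and with $W\notin T_{\theta'}$.

The spaces $L\cap T_\theta$ and $L\cap T_{\theta'}$ are distinct and have equal dimension. There is therefore an $R\in(L\cap T_{\theta'})\setminus T_\theta$. By Lemma 14(2), $f_{\theta'}(R)=f_{\theta'}(-R)$, which is a reversal. ∎

**Proof of Theorem 6.** For part 1, choose a finite non-empty $J\subseteq I$ such that $L\cap\bigcap_{i\in J}T_{\theta_i}$ contains only constants. The seminorms $\operatorname{sp}$, $p$ and $q=\max_{i\in J}\|\cdot\|_{\theta_i}$ have the same kernel on $L$, and so are equivalent on $L$.

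The learner recovers $A_i=A_{\theta_i'}(R)$ by Lemma 14(5), and returns an $\hat R\in L$ that minimises $\max_{i\in J}\|\hat R-A_i\|_{\theta_i}$. For $\delta<1-\gamma$, Proposition 7 and Lemma 14(3) bound this objective by $\delta_+H\operatorname{sp}(R)$ at the true reward. Hence $q(\hat R-R)\le2\delta_+H\operatorname{sp}(R)$, and so $p(\hat R-R)\le O(\delta)\,p(R)$. We conclude as in Theorem 4.

For part 2, we may assume that $\delta\le\gamma$. Suppose first that $W=D_\theta\Phi\in L$ is non-constant, so that $\operatorname{sp}(\Phi)>0$. Let $(A_i,V_i)$ be the pair of $W$ in $\theta_i^-=(\tau_i,\gamma-\delta/2)$. Since $m$ lies between the minimum and the maximum of its argument, (3) and Lemma 14(4) give
$$
\operatorname{sp}(V_i)\ge(1-\gamma)\operatorname{sp}(\Phi)/2\quad\text{for every }i.
$$
Choose $R\in L\setminus T_\theta$ with $\operatorname{sp}(R)\le\delta(1-\gamma)\operatorname{sp}(\Phi)/4$. By Lemma 16(3), for each $i$ and each sign, the reward
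$$
W\pm R-A_i=D_{\theta_i^-}V_i\pm R
$$
is trivial in some permitted $\theta_i'$. Thus $W+R$ and $W-R$ can both produce the policies $s\mapsto\sigma(A_i(s,\cdot))$, for all $i$ at once. This is a reversal.

Otherwise, $L\cap T_\theta$ contains only constants, and some non-constant $W\in L$ lies in every $T_{\theta_i}$. Then $W\notin T_\theta$, and $W$ and $-W$ give a reversal without any misspecification. ∎

### A.3 The Condition Number

**Proof of Theorem 9.** The middle inequality holds since $B^\tau_\delta\subseteq B_\delta$. If $\kappa$ is finite, then Proposition 7 gives $\|\hat R-R\|_\theta\le\frac32\delta\kappa\|R\|_\theta$ for every fitted reward. Hence the error is at most $\frac32\delta\kappa$, by (1). It is also at most $1$. This proves the upper bound, for any class in $\mathcal R_{SA}$.

We turn to the lower bound. If $L\cap T_\theta$ contains a non-constant reward, then Theorem 4 gives an error of $1/2$. Otherwise, $\operatorname{sp}$ and $\|\cdot\|_\theta$ are equivalent on $L$, so $\kappa$ is finite by Lemma 14(3). We may assume that $\kappa>0$.

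Choose $R\in L$ with $\|R\|_\theta=1$ and $v(R)\ge\frac78\kappa$. Let $(A,V)$ be the pair of $R$ in $\theta^-=(\tau,\gamma-\delta/2)$. Lemmas 16(1) and 14(3) give $v(R)\le(1+\delta H/2)\operatorname{sp}(V)\le\frac76\operatorname{sp}(V)$. Hence $\operatorname{sp}(V)\ge\frac34\kappa$.

Let $t=\frac17\min\{1,\delta\kappa\}$. Take a member of $L$ that is independent of $R$ modulo $T_\theta$, subtract the nearest multiple of $R$, and rescale. This gives an $X\in L$ with
$$
\|X\|_\theta=t\qquad\text{and}\qquad\|X-cR\|_\theta\ge t\ \text{ for all }c\in\mathbb R.
$$
Write $X=D_\theta\Phi+Y$ with $\operatorname{sp}(Y)=t$. Since $V_\theta(X)=\Phi+V_\theta(Y)$, we have
$$
\operatorname{sp}(\Phi)\le\kappa t+Ht\le\tfrac17\kappa+\tfrac1{21}\kappa=\tfrac4{21}\kappa.
$$
It follows that $t+\delta\operatorname{sp}(\Phi)\le\delta\kappa/3\le\frac\delta2\operatorname{sp}(V)$. Let $Z=Y-\frac\delta2P_\tau\Phi$. Then
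$$
R+X-A=D_{\theta^-}(V+\Phi)+Z,
$$
$$
\operatorname{sp}(Z)\le t+\tfrac\delta2\operatorname{sp}(\Phi)\le\tfrac\delta2\big(\operatorname{sp}(V)-\operatorname{sp}(\Phi)\big)\le\tfrac\delta2\operatorname{sp}(V+\Phi).
$$
By Lemma 16(3), $R+X-A$ is trivial in some environment of $B^\tau_\delta$. The same lemma applies to $R-A=D_{\theta^-}V$. Thus $R$ and $R+X$ can produce the same policy.

Finally, let $r=\|R+X\|_\theta$, so that $0<r\le8/7$. Then
$$
d(R,R+X)=\frac{\|X-(r-1)R\|_\theta}{2r}\ge\frac{7t}{16}.
$$
Every learner errs by at least half of this on one of the two rewards, and $7t/32=\frac1{32}\min\{1,\delta\kappa\}$. ∎

**Proof of Corollary 10.** Suppose that $R_1$ and $R_2$ can produce the same policy. Applying Proposition 7(2) to a fitted reward for this policy gives
$$
\|R_1-R_2\|_\theta\le\delta_+(v(R_1)+v(R_2)).\tag{4}
$$
A learner that returns any member of $\mathcal C$ which could have produced the data thus has error at most $\omega(\delta_+)$. Conversely, if (4) holds with $\delta_-$ in place of $\delta_+$, then some $\hat R$ on the segment between $R_1$ and $R_2$ is within $\delta_-v(R_j)$ of $R_j$ for both $j$. Both rewards can then produce $f_\theta(\hat R)$, by Proposition 7(1), so the minimax error is at least $d(R_1,R_2)/2$. This proves part 1.

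For part 2, write $\kappa=\kappa(\mathcal C)$. A reversal satisfies $\|R_1-R_2\|_\theta=\|R_1\|_\theta+\|R_2\|_\theta>0$, so (4) gives $\delta_+\kappa\ge1$. There is therefore no reversal when $1/\delta>\kappa+H$.

If instead $H<1/\delta<\kappa-H$, then $\delta_-\kappa>1$, so some $R\in\mathcal C$ has $\delta_-v(R)>\|R\|_\theta$. This reward is non-trivial, as $\kappa$ is finite. For small $t>0$, Proposition 7(1) shows that $R$ can produce $f_\theta(-tR)$, which is a reversal. ∎

**Proof of Proposition 11.** Suppose that $R$ does not rank two states. Write $R=D_\theta\Phi+Y$ with $\operatorname{sp}(Y)=\|R\|_\theta$, and let $s^\pm$ be as in (3). There are actions with $R(s^+,a)\le R(s^-,a')$, so (3) gives $(1-\gamma)\operatorname{sp}(\Phi)\le\operatorname{sp}(Y)$. Hence $v(R)\le\operatorname{sp}(\Phi)+H\operatorname{sp}(Y)\le2H\|R\|_\theta$.

Suppose instead that $R$ ranks two states. After subtracting a constant, we have $R(s^+,\cdot)>0>R(s^-,\cdot)$ for some states $s^\pm$. Take $M>\|R\|_\infty$, let $\Phi(s^\pm)=\pm M$, and let $\Phi$ vanish elsewhere. Then $|\Phi(s)-R(s,a)|<M$ for all $s,a$, so these numbers are all at most $\gamma M$ for some $\gamma\in(0,1)$. We can thus choose $\tau$ with $\gamma P_\tau\Phi(s,a)=\Phi(s)-R(s,a)$. In this environment $R=D_\theta\Phi$, so $\|R\|_\theta=0$ and $v(R)=2M>0$. ∎

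### A.4 Random Features

We write $|\cdot|$ for the Euclidean norm. If $z$ is a standard Gaussian vector in $\mathbb R^k$ and $u>0$, then Lemma 1 of Laurent and Massart (2000) gives
$$
\mathbb P(|z|^2\le k/2)\le e^{-k/16},\qquad\mathbb P(|z|\ge\sqrt k+u)\le e^{-u^2/2}.\tag{5}
$$

**Proof of part 1 of Theorem 12.** The sums $\sum_{s,a}\tau(s'\mid s,a)$ have average $|\mathcal A|$ over $s'$. Let $\Phi$ be the indicator of a state where this sum is at most $|\mathcal A|$. Let $w=D_{\theta^-}\Phi$, where $\theta^-=(\tau,\gamma-\delta/2)$. Then $w\ne0$, $\|w\|_\infty\le1$ and $\|w\|_1\le2|\mathcal A|$, and so $|w|^2\le2|\mathcal A|$.

Let $y=w/|w|$, $z=G^\top y$ and $G^\perp=(I-yy^\top)G$. Then $z$ is a standard Gaussian vector, it is independent of $G^\perp$, and $G=yz^\top+G^\perp$. Taking $x=|w|z/|z|^2$ gives
$$
Gx=w+Z,\qquad Z=\frac{|w|}{|z|^2}G^\perp z.
$$
Given $z$, each coordinate of $Z$ is a centred Gaussian with variance at most $|w|^2/|z|^2$. This is at most $4|\mathcal A|/k$ when $|z|^2>k/2$. By (5) and a union bound,
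$$
\mathbb P(\|Z\|_\infty>\delta/4)\le e^{-k/16}+2Ne^{-k\delta^2/(128|\mathcal A|)}\le3Ne^{-k\delta^2/(128|\mathcal A|)}.
$$
Outside this event, $\operatorname{sp}(Z)\le\frac\delta2\operatorname{sp}(\Phi)$. Lemma 16(3) then gives $Gx\in T_{\theta'}$ for some $\theta'\in B^\tau_\delta$.

Since $k\le n$, the composition of $G$ with the projection onto the $n$-dimensional space $(\operatorname{Im}D_\theta)^\perp$ is almost surely injective. As $x\ne0$ almost surely, we have $Gx\notin T_\theta$. ∎

**Proof of part 2 of Theorem 12.** We bound the denominator and the numerator of $\kappa(L_G)$ in turn. For a fixed policy $\pi$, let $\Lambda^\pi R$ be the ordinary value function of $\pi$ for $R\in\mathcal R_{SA}$ in $\theta$. The map $\Lambda^\pi$ is linear, and $\Lambda^\pi D_\theta\Phi=\Phi$. Moreover, $\operatorname{sp}(\Lambda^\pi R)$ is at most $H$ times the span of $s\mapsto\sum_a\pi(a\mid s)R(s,a)$.

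Let $G_{s,a}$ denote the rows of $G$, and let $\bar G_s=|\mathcal A|^{-1}\sum_aG_{s,a}$. Apply (5) with $u=2\sqrt{\ln N}\le2\sqrt k$. With probability at least $1-2/N$, we have for all $s,a$ that
$$
|G_{s,a}|\le3\sqrt k,\qquad|\bar G_s|\le3\sqrt{k/|\mathcal A|}.\tag{6}
$$

*The denominator.* Let $\pi_0$ always take the action $a_0$, and let $\Gamma R=R-D_\theta\Lambda^{\pi_0}R$. Explicitly,
$$
\Gamma R(s,a)=R(s,a)-R(s,a_0)+\gamma\langle\tau(s,a)-\tau(s,a_0),\Lambda^{\pi_0}R\rangle.
$$
Thus $\|\Gamma R\|_\infty\le(1+\gamma H)\operatorname{sp}(R)=H\operatorname{sp}(R)$. Since $\Gamma$ vanishes on $\operatorname{Im}D_\theta$, it follows that $\|\Gamma R\|_\infty\le H\|R\|_\theta$.

Fix a unit vector $x$, so that $R=Gx$ is a standard Gaussian vector, and condition on $R(\cdot,a_0)$. This fixes $\Lambda^{\pi_0}R$. The $n$ entries $\Gamma R(s,a)$ with $a\ne a_0$ are then independent Gaussians of variance $1$. Let $t=\sqrt{(\ln N)/2}$. Whatever its mean, each entry exceeds $t$ in absolute value with probability at least
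$$
\frac{2t}{1+t^2}\cdot\frac{e^{-t^2/2}}{\sqrt{2\pi}},
$$
which is at least $N^{-1/3}$ for large $N$. Since $n\ge N/2$, we obtain
$$
\mathbb P(\|Gx\|_\theta\le t/H)\le\exp(-N^{2/3}/2).
$$
Let $r=t/(12H\sqrt k)<1$. The unit sphere has an $r$-net with at most $(3/r)^k=\exp(O(\sqrt N\ln(NH)))$ points. When $N$ is large in terms of $\gamma$, we thus have $\|Gx\|_\theta>t/H$ throughout the net, with probability at least $1-1/N$. Under (6), the map $x\mapsto\|Gx\|_\theta$ is $6\sqrt k$-Lipschitz. Hence
$$
\|Gx\|_\theta\ge t/(2H)\quad\text{for all unit vectors }x.\tag{7}
$$

*The numerator.* Let $\pi_1$ be the uniform policy. For a unit vector $x$, write $R=Gx=D_\theta\Phi+Y$ with $\operatorname{sp}(Y)=\|R\|_\theta$. Then
$$
V_\theta(R)-\Lambda^{\pi_1}R=V_\theta(Y)-\Lambda^{\pi_1}Y,
$$
which has span at most $2H\|R\|_\theta$. By (6), we also have $\operatorname{sp}(\Lambda^{\pi_1}R)\le6H\sqrt{k/|\mathcal A|}$. Combining this with (7) gives
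$$
\kappa(L_G)\le2H+12\sqrt2\,H^2\sqrt{\frac{k}{|\mathcal A|\ln N}}.
$$
The upper bound of Theorem 9 completes the proof, since $18\sqrt2<26$. ∎

### A.5 Misspecification With a Prior

**Proof of Theorem 13.** We first construct a reward $W$ such that $\|W\|_\infty\le2$, $p(W)\ge c_1\delta$, and $g$ is unchanged by adding multiples of $W$. Here $c_1>0$ depends only on $\theta$ and $p$.

Suppose that the transition functions differ. Let $(s,a)$ attain the maximum in $\rho$, and let $h=\operatorname{sign}(\tau(s,a)-\tau'(s,a))$. Let $W(s,a,\cdot)=h-\langle\tau'(s,a),h\rangle$, and let $W$ vanish elsewhere. Then $\bar W_{\tau'}=0$ and $\bar W_\tau=(\delta/\gamma)e_{s,a}$. Each $e_{s,a}$ is non-trivial: if $e_{s,a}=D_\theta\Phi$, then evaluating a policy that avoids $(s,a)$ would give $\Phi=0$. We may thus take $c_1=\min_{s,a}p(e_{s,a})$.

Suppose instead that the discounts differ. We claim that $P_\tau\Phi\notin T_\theta$ for some $\Phi$. If not, then $\operatorname{Im}D_\theta$ contains $D_\theta\Phi+\gamma P_\tau\Phi$ for all $\Phi$, and so contains all functions of the state alone. By dimension, it consists of exactly these functions. Then $P_\tau\Phi$ never depends on the action, which contradicts the non-triviality of $\tau$. Fix such a $\Phi$ with $\|\Phi\|_\infty\le1$, and let $W(s,a,s')=\Phi(s)-\gamma'\Phi(s')$. Then $\bar W_\tau=D_\theta\Phi+(\gamma-\gamma')P_\tau\Phi$, so $p(W)=\delta\,p(P_\tau\Phi)$, as required.

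Now choose $r,c_2>0$ such that the density of $\mu$ is at least $c_2$ when $\|R\|_\infty\le3r$, and let
$$
\Omega=\{Z\in\mathcal R:\|Z\|_\infty\le r,\ p(Z)<(\tfrac12-\epsilon)rc_1\delta\}.
$$
The kernel of $p$ has codimension $n$, and $\delta\le2$. Hence $\Omega$ has volume at least $c_3\delta^n$, where $c_3>0$ does not depend on $\theta'$.

For $Z\in\Omega$, (1) gives $d(\pm rW,Z\pm rW)<\frac12-\epsilon$, and so $d(Z+rW,Z-rW)>2\epsilon$. These two rewards have the same image under $g$, so the learner errs by more than $\epsilon$ on at least one of them. Let $F$ be the set of rewards with $\|R\|_\infty\le3r$ on which it errs by more than $\epsilon$. Then $\Omega\subseteq(F-rW)\cup(F+rW)$, so $F$ has outer volume at least $c_3\delta^n/2$. This proves part 1, with $c=c_2c_3/2$.

For part 2, we may assume that $\delta\le(1-\gamma)/2$, by enlarging $C$. Since $\mu$ has bounded support, Lemma 15 and (1) show that an error greater than $\epsilon$ requires $p(R)\le C_1\delta/\epsilon$, for a constant $C_1$. Within a bounded set, this region has volume $O((\delta/\epsilon)^n)$, because the kernel of $p$ has codimension $n$. The density of $\mu$ is bounded, so the claim follows. ∎
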